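# The Trade-off Between Rough Gradients and Function Evaluations in High-Accuracy Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abramson, Audet and Dennis showed that a rough approximation to the gradient cuts the POLL step of a pattern search to one function evaluation. This paper asks how many evaluations such information can save over a whole run, for any algorithm. We consider smooth convex functions of $n$ variables with exact function values. A rough gradient gives the derivatives along a fixed finite spanning set of directions, with correct signs and a fixed, arbitrarily small, worst-case relative error. Let $\Lambda=\log(1/\epsilon)$, where the required accuracy $\epsilon$ is sufficiently small in terms of $n$, the directions and the relative error. We prove that with $\Lambda^k$ rough gradients, $1\le k\le n-1$, the worst-case number of function evaluations needed is of order $(n-k)^2\Lambda$, up to a factor $\log(n-k+1)$. The lower bound holds for all randomized algorithms. The upper bound is deterministic and uses only the signs of the derivatives. Since $O(n^2\Lambda)$ evaluations suffice without derivatives, even $\Lambda^{\lfloor n/2\rfloor}$ rough gradients save at most a factor $O(\log n)$ in this regime.

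**Key words:** Derivative-free optimization, inexact gradients, pattern search, convex optimization, oracle complexity.

## 1 Introduction

We study the number of function evaluations needed to solve

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

to accuracy $\epsilon$, when $f$ is smooth and convex, its values are expensive, and inexact derivative information is cheap.

Abramson, Audet and Dennis [1] considered this cost structure for generalized pattern search. They use the signs of the derivatives along a finite set $D$ to prune the poll set. For $D=\{-1,0,1\}^n$, a very rough gradient leaves a single point to evaluate, where a standard poll may need $n+1$ or more. Their result concerns one iteration. It leaves open whether a factor of order $n$ can be saved in the total cost, by pattern search or by any other method.

With exact gradients it can. Write $\Lambda=\log(1/\epsilon)$. For small $\epsilon$, the center of gravity method needs $O(n\Lambda)$ evaluations of $f$ and $\nabla f$ [11], against $O(n^2\Lambda)$ evaluations of $f$ if finite differences are used. We show that rough gradients behave quite differently. Fix $n$, $D$ and the relative error, and let $\epsilon$ be sufficiently small. If $V^*$ is the least number of function evaluations that suffices in the worst case together with $\Lambda^k$ rough gradients, then

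$$c\,\frac{(n-k)^2\Lambda}{\log(n-k+1)}\;\le\;V^*\;\le\;C\,(n-k)^2\Lambda,\qquad 1\le k\le n-1, \tag{2}$$

with absolute constants $c,C>0$. The upper bound uses the rough gradients to eliminate variables by nested bisection, at the price of a factor of order $\Lambda$ for each variable. The lower bound says that they have no substantially better use. Our theorem also allows exact gradients at some of the iterates.

The closest earlier work concerns function values alone. Protasov [12] minimizes nonsmooth convex functions with $O(n^2\Lambda\log n)$ values. Kerger [9] proved a lower bound $\Omega(n^2/\log n)$ for deterministic algorithms, and Zhang, Zhang, Qi and Lin [14] proved it for randomized ones. For the smooth class considered here, Dorn et al. [5] proved the two bounds $\Omega(n^2)$ and $\Omega(n\Lambda)$. Even without rough gradients, (2) improves on these for small $\epsilon$.

On the side of inexact derivatives, Carter [4] showed that trust region methods tolerate large relative gradient errors. Vasin and Gasnikov [13] give lower bounds on acceleration under such errors for methods that obey a span condition. Anikin et al. [2] determine when greedy box splitting from gradient signs succeeds. Basu, Kerger and Molinaro [3] prove quadratic lower bounds for oracles that return one bit of first-order information at a time. To our knowledge, no earlier result bounds the number of exact values needed when rough gradients are available in far greater numbers.

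The difficulty is that the two kinds of information help each other. A derivative sign near a kink reveals fine structure, and exact values can locate the kink. We place a hard function behind a chain of kinks. Rough gradients uncover the chain from one end, at a cost that multiplies with each link. Function values uncover it from the other end, one link at a time. Either way, the work must be repeated at each new location.

Section 2 defines the model and states the theorem. Section 3 gives the algorithm. Section 4 constructs the hard function, and Section 5 hides it from the rough gradient. Section 6 completes the lower bound, and Section 7 discusses its scope.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $e_i$ is the $i$th coordinate vector, and $\mathcal B(x,r)$ is a closed ball. Logarithms are natural. A finite set of vectors is also viewed as a matrix with those columns. All procedures are measurable. A procedure given answers that no instance could produce may halt or continue arbitrarily.

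## 2 Rough gradients

Let $\mathcal F_n$ be the class of convex functions on $\mathbb R^n$ that have a 1-Lipschitz gradient and a minimizer in the unit ball. Fix a finite set $D$ that spans $\mathbb R^n$, and a number $\alpha\in(0,1)$.

**Definition 2.1** *A* rough gradient *of $f$ is a Borel map $g:\mathbb R^n\to\mathbb R^n$ such that*

$$|d^Tg(x)-d^T\nabla f(x)|\le\alpha\,|d^T\nabla f(x)|\qquad\text{for all }x\in\mathbb R^n,\ d\in D .$$

In particular, $g(x)$ gives the exact sign of every derivative along $D$, including zeros. It therefore supports every pruning of a subset of $D$. For $D=\{-1,0,1\}^n$ it determines the poll directions $d^{(1)}$ and $d^{(\infty)}$ of [1], and it gives each partial derivative to relative accuracy $\alpha$.

**Definition 2.2** *An algorithm has* budget $(P,V,E)$ *if it makes at most $P$* rough calls*, which return $g(x)$, at most $V$* function evaluations*, which return $f(x)$, and at most $E$* exact calls*, which return $f(x)$ and $\nabla f(x)$. It may be adaptive and randomized, and may make its calls anywhere in $\mathbb R^n$. It* attains accuracy $\epsilon$ *if, for every $f\in\mathcal F_n$ and every rough gradient $g$ of $f$, its output satisfies $f(\hat x)\le\min f+\epsilon$ with probability at least $2/3$.*

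**Theorem 2.3** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$, $D$ and $\alpha$, there is an $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $1\le k\le n-1$:*

*(i) If an algorithm with budget $(P,V,E)$ attains accuracy $\epsilon$ and $P\le(c\Lambda/n^2)^{k+1}$, then*

$$V+(n-k)E\;\ge\;c\,\frac{(n-k)^2\Lambda}{\log(n-k+1)} .$$

*(ii) If $P\ge C_n\Lambda^{k+1}$ and $V+(n-k)E\ge18(n-k)^2\Lambda$, then a deterministic algorithm with budget $(P,V,E)$ attains accuracy $\epsilon$. Here $C_n$ depends only on $n$, and the rough calls are used only for the signs along a basis contained in $D$. This also holds for $k=0$, with $P=0$.*

To obtain (2), take $E=0$ and $P=\lfloor\Lambda^k\rfloor$. Apply (i) as stated, and apply (ii) with $\max\{k-2,0\}$ in place of $k$.

The problem is invariant under orthogonal changes of variables applied to both $f$ and $D$. For the lower bound we use the following coordinates.

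**Lemma 2.4** *After an orthogonal change of variables, there is a $\Gamma\ge2$ such that $\sum_{d\in D}\|d\|\le\Gamma$ and the following holds. If $M$ consists of $j$ linearly independent members of $D$, then the matrix $M_{[j]}$ of its first $j$ rows is invertible, and $\|M_{[j]}^{-1}\|\le\Gamma$.*

**Proof.** For each of the finitely many $M$, $\det(UM)_{[j]}$ is a nonzero polynomial in the entries of $U\in\mathbb R^{n\times n}$. Choose an invertible $U$ at which none of these vanishes. Orthonormalizing its rows multiplies $U$ on the left by an invertible lower triangular matrix, so the determinants stay nonzero. Then take $\Gamma$ large enough. ∎

## 3 Description of the algorithm

This section proves Theorem 2.3(ii) by combining two classical methods, nested bisection and the center of gravity method. Choose a basis in $D$ and change variables linearly so that a rough call gives the signs of the partial derivatives and $f$ has a minimizer in $X=[-1,1]^n$. In this section, constants in $O(\cdot)$ may depend on $n$ and $D$. The norm and the Lipschitz constant of $\nabla f$ on $X$ are $O(1)$.

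For $z\in[-1,1]^{n-j}$, let $f_j(z)$ be the minimum of $f$ over the points of $X$ whose last $n-j$ coordinates equal $z$. Fix a positive integer $b$.

**Nested bisection, $\mathrm{BISECT}_j(z)$**

- If $j=0$, return $z$. Otherwise set $I=[-1,1]$.
- Repeat $b$ times: let $t$ be the midpoint of $I$ and $x=\mathrm{BISECT}_{j-1}(t,z)$. Replace $I$ by its closed left half if $\partial_jf(x)\ge0$, and by its closed right half otherwise.
- Return $\mathrm{BISECT}_{j-1}(t,z)$, where $t$ is the midpoint of $I$.

This takes $(b+1)^j-1$ rough calls.

**Lemma 3.1** *Let $b$ be sufficiently large and $\omega_j=2^{-b/3^j}$. Then $x=\mathrm{BISECT}_j(z)$ satisfies $f(x)\le f_j(z)+\omega_j$ and*

$$f(y)\ge f(x)+\sum_{l>j}\partial_lf(x)(y_l-x_l)-O(\sqrt{\omega_j})\qquad\text{for all }y\in X. \tag{3}$$

**Proof.** We first derive (3) from the first assertion. Let $y'=(y_1,\dots,y_j,z)$ and $s=\sqrt{\omega_j}$. Then

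$$-\omega_j\le f(x+s(y'-x))-f(x)\le s\nabla f(x)^T(y'-x)+O(s^2).$$

Hence $\nabla f(x)^T(y'-x)\ge-O(\sqrt{\omega_j})$, and (3) follows from convexity.

The first assertion is trivial for $j=0$. Suppose it holds for $j-1$. By (3), $f_{j-1}(\cdot,z)$ is at least $f_{j-1}(t,z)-O(\sqrt{\omega_{j-1}})$ on each discarded half, and $t$ is retained. So each halving raises the minimum over $I$ by $O(\sqrt{\omega_{j-1}})$. The final error is $O(b\sqrt{\omega_{j-1}}+2^{-b})$, which is at most $\omega_j$ for large $b$. ∎

**Proof of Theorem 2.3(ii).** Put $r=n-k$, $b=\lceil6\cdot3^k\Lambda\rceil$, $N=\lceil5r\Lambda\rceil$ and $Z_1=[-1,1]^r$. Then $\omega_k\le\epsilon^4$.

For $t=1,\dots,N$, let $z_t$ be the centroid of $Z_t$ and $x_t=\mathrm{BISECT}_k(z_t)$. Obtain $f(x_t)$ and a vector $a_t$ that approximates the last $r$ partial derivatives at $x_t$ to within $O(\epsilon^2)$. This takes one exact call, or $r+1$ function evaluations. If $a_t=0$, return $x_t$, which is accurate enough by (3). Otherwise set $Z_{t+1}=\{z\in Z_t:a_t^T(z-z_t)\le0\}$. At the end, return the best $x_t$.

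A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [7]. Let $z^*$ minimize $f_k$. Since $(1-1/e)^N<\epsilon^{2r}$, some point $z$ of $z^*+\epsilon^2(Z_1-z^*)$ is discarded at some step $t$. By (3),

$$f(x_t)\le f_k(z)+O(\epsilon^2)\le\min f+O(\epsilon^2)\le\min f+\epsilon .$$

The number of rough calls is $N((b+1)^k-1)$. The hypothesis on $V$ and $E$ implies $E\ge N$ or $V\ge(r+1)N$. ∎

## 4 A convex function that is hard to probe

We now begin the lower bound. The function built in this section is hard to minimize even if some of the calls reveal it on a whole neighborhood.

### 4.1 Random splines

Let $\psi$ be the centered cubic B-spline. It is $C^2$, nonnegative, supported on $[-2,2]$, and at least $1/3$ on $[-1/2,1/2]$. Its integer translates sum to 1. The absolute values of their first and second derivatives sum to at most 2 and 4, respectively.

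A *random spline* on $\mathbb R^r$ with mesh size $\sigma$ is

$$\eta(t)=\sum_{z\in\mathbb Z^r}\theta_z\prod_{l=1}^r\psi(t_l/\sigma-z_l),$$

where the $\theta_z$ are independent and uniform on $[-1,1]$. For all coefficients in $[-1,1]$,

$$|\eta|\le1,\qquad|\partial_l\eta|\le2/\sigma,\qquad|\partial_l\partial_{l'}\eta|\le4/\sigma^2. \tag{4}$$

A *look* at $t$ reveals the $\theta_z$ with $\|\sigma z-t\|_\infty\le3\sigma$. These determine $\eta$ within $\ell_\infty$ distance $\sigma$ of $t$. A look is *fresh* if its $\ell_\infty$ distance from every earlier look exceeds $4\sigma$.

**Lemma 4.1** *Suppose a procedure accesses $\eta$ only by looks. If it chooses a number $a$ and then makes a fresh look at $t$, the conditional probability that $|\eta(t)-a|\le\omega$ is at most $3^r\omega$.*

**Proof.** The coefficient of a node nearest to $t$ has not been revealed, and its weight in $\eta(t)$ is at least $3^{-r}$. Given the other coefficients, it must fall in a prescribed interval of length at most $2\cdot3^r\omega$. ∎

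### 4.2 One stage

Fix an integer $p\ge1$, and put $r=2p-1$ and $\beta=10^{-12}p^{-20}$. Let $\mathcal C$ be the class of convex functions $q$ on $\mathbb R^r$ with $\|w\|\le q(w)\le\max\{1,\|w\|\}$. Each of them is 1-Lipschitz.

**Definition 4.2** *A* probe *of radius $\zeta$ at $w$ is of one of two kinds. An* average probe *costs 1 and returns $\int q\,d\pi$ for a chosen probability measure $\pi$ on $\mathcal B(w,\zeta)$. A* local probe *costs $p$ and returns the restriction of $q$ to $\mathcal B(w,\zeta)$. The* core *of $q$ is the set $\{w:q(w)<\min q+4\beta\}$.*

As in [9, 14], we take a maximum of independent pieces whose minimizer depends on the sum of their slopes. We perturb the pieces so that no probe lands on a kink.

**Lemma 4.3** *There are a number $\zeta\in(0,\beta]$, depending only on $p$, and a random $\phi\in\mathcal C$ with the following properties. First, $\min\phi\le3/4$, and $\phi(w)=\|w\|$ for $\|w\|\ge3/4$. Second, let a procedure generate points $w_1,w_2,\dots$ and probe $\phi$ at each with radius $\zeta$. With probability at least $3/4$, there is no $t$ such that $w_t$ is in the core and the earlier probes cost at most $p^2/2$.*

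**Proof.** *Construction.* Set $\omega_0=1$ and, for $t=1,\dots,p^2$,

$$\sigma_t=\frac{\omega_{t-1}}{16r},\qquad\kappa_t=\frac{\beta\sigma_t^2}{4rp^2},\qquad\omega_t=\frac{3^{-r}\kappa_t}{10p^4}.$$

Let $\zeta=\omega_{p^2}/4$. For $1\le i\le p$, let $\xi_i=\sum_t\kappa_t\eta_{i,t}$, where the $\eta_{i,t}$ are independent random splines with mesh size $\sigma_t$. By (4), $|\xi_i|$, $\|\nabla\xi_i\|$ and $\|\nabla^2\xi_i\|$ are at most $\beta$.

Let $a_1,\dots,a_p\in\mathbb R^p$ be independent centered Gaussian vectors with covariance $(100p)^{-2}I$. By Markov's inequality, $\sum\|a_i\|^2\le10^{-2}$ with probability at least $0.99$. If this fails, use zero vectors in their place.

Identify $\mathbb R^r$ isometrically with the space of pairs $w=(s,v)\in\mathbb R^p\times\mathbb R^p$ such that $\sum s_i=0$. Put $\ell_0(w)=\|w\|$ and

$$\ell_i(w)=\tfrac12+\tfrac18\left(s_i-a_i^Tv+\tfrac12\|v\|^2\right)+\tfrac\beta2\|w\|^2+\xi_i(w),\qquad1\le i\le p .$$

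On the unit ball, $\ell_1,\dots,\ell_p$ are convex and 1-Lipschitz, with values in $[1/4,3/4]$. Let $\phi=\max_{0\le i\le p}\ell_i$ on the unit ball and $\phi=\ell_0$ outside it. Then $\phi\in\mathcal C$, and the first assertions hold.

Let $\bar a$ be the mean of the $a_i$. Taking $v=\bar a$ and $s_i=(a_i-\bar a)^T\bar a$ gives $\min\phi\le\frac12-\frac1{16}\|\bar a\|^2+2\beta$. Averaging $\ell_1,\dots,\ell_p$ gives, on the unit ball,

$$\phi(w)\ge\tfrac12+\tfrac1{16}\left(\|v-\bar a\|^2-\|\bar a\|^2\right)-\beta .$$

Hence every point of the core satisfies

$$\|v-\bar a\|\le11\sqrt\beta. \tag{5}$$

A point with $\|w\|>0.9$ is outside the core, and a probe there has a known answer. So we may assume that $\|w_t\|\le0.9$ for all $t$. Only the indices $t\le p^2$ matter.

*Probes avoid kinks.* Fix the $a_i$. We claim that, with probability at least $0.9$,

$$|\ell_i(w_t)-\ell_j(w_t)|\ge\omega_t\qquad\text{for all }t\le p^2\text{ and }i\ne j. \tag{6}$$

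The answer to a probe at $w_t$ is determined by a look at $w_t$ in every spline. Suppose (6) holds before time $t$. If $w_t$ is within $\ell_\infty$ distance $4\sigma_t$ of an earlier point, each difference is at least $\omega_{t-1}-8r\sigma_t\ge\omega_t$. Otherwise the look at $w_t$ is fresh for every $\eta_{i,t}$. For a pair $i>j$, condition on all splines except $\eta_{i,t}$. By Lemma 4.1, this pair violates (6) at time $t$ with probability at most $3^r\omega_t/\kappa_t=1/(10p^4)$. There are at most $p^2$ pairs and $p^2$ times, which proves the claim.

When (6) holds, $\phi$ coincides with a single piece on each probed ball.

*Some piece stays unknown.* Suppose the Gaussian vectors were not replaced, (6) holds, and $w_t$ is in the core after a cost of at most $p^2/2$. For some $i\ge1$, the probes that saw $\ell_i$ cost at most $p/2$ in total. They are therefore average probes, and their index set $J\subseteq\{1,\dots,t-1\}$ has $|J|\le p/2$. There are at most $p\cdot p^2\cdot(p^2)^{p/2}=p^{p+3}$ possible triples $(i,t,J)$.

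Fix a triple and consider an auxiliary run with the original Gaussian vectors. Answer the probes with index in $J$ using $\ell_i$, halting if one of them is local. Answer the other probes using $\max_{j\ne i}\ell_j$. Given the splines and the $a_j$ with $j\ne i$, this run computes $w_t$ from at most $p/2$ adaptive linear measurements of $a_i$. Given their results, $a_i$ still has its original Gaussian law on the orthogonal complement of the measured directions, which has dimension at least $p/2$.

Condition (5) places $a_i$ within $11p\sqrt\beta$ of the known vector $pv-\sum_{j\ne i}a_j$. This has probability at most

$$\left(100p\cdot11p\sqrt\beta\right)^{p/2}\le10^{-p}p^{-4p}.$$

The actual run agrees with the auxiliary run of its own triple. A union bound over the triples gives at most $0.1$. The three exceptional probabilities sum to at most $0.21$. ∎

### 4.3 Nesting the stages

We now nest independent copies at decreasing scales. This device goes back to [11], and it is used for exact values in [5].

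**Proposition 4.4** *For each $K\ge1$ there is a random $q\in\mathcal C$ with $\min q\le0.8$ and the following property. A procedure that spends at most $Kp^2/8$ on probes of radius $\zeta\beta^K$ outputs a point with $q(w)\le\min q+\beta^{2K}$ with probability at most $1/3$.*

**Proof.** Let $\phi_1,\dots,\phi_K$ be independent copies of $\phi$, and let $z_j$ be the minimizer of $\phi_j$ of least norm. Then $\|z_j\|\le3/4$. Put $q_{K+1}=\|\cdot\|$,

$$q_j(w)=\max\left\{\phi_j(w),\ \min\phi_j+\beta+\beta^2q_{j+1}\!\left(\frac{w-z_j}\beta\right)\right\},$$

and $q=q_1$. If $q_{j+1}\in\mathcal C$, the second term is at most $\min\phi_j+3\beta\max\{1,\|w\|\}$. It follows by downward induction that $q_j\in\mathcal C$ and that:

(a) $q_j=\phi_j$ wherever $\phi_j\ge\min\phi_j+3\beta$;

(b) $q_j$ equals the second term on $\mathcal B(z_j,\beta)$, since $\phi_j$ is 1-Lipschitz.

By (b), $\min q_j=\min\phi_j+\beta+\beta^2\min q_{j+1}$, which is at most $0.8$.

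Write $w^{(1)}=w$ and $w^{(j+1)}=(w^{(j)}-z_j)/\beta$. Then

$$q_j(w^{(j)})-\min q_j\ge\beta^2\left(q_{j+1}(w^{(j+1)})-\min q_{j+1}\right).$$

A successful output thus satisfies $\phi_j(w^{(j)})\le\min q_j+\beta^2$ for every $j\le K$. In particular, $w^{(j)}$ lies in the core of $\phi_j$ for every $j$.

List the probed points, followed by the output, as $w_1,w_2,\dots$. Let $\tau_0=1$, and let $\tau_j$ be the first $t\ge\tau_{j-1}$ for which $w_t^{(j)}$ is in the core of $\phi_j$. *Phase $j$* consists of the probes with $\tau_{j-1}\le t<\tau_j$. By (a), $q_j=\phi_j$ on the rescaled balls probed in this phase. Their answers therefore depend only on $\phi_1,\dots,\phi_j$.

Condition on $\phi_1,\dots,\phi_{j-1}$. This fixes the run up to the start of phase $j$. Each probe of that phase can be answered by one probe of $\phi_j$ of the same kind and of radius $\zeta$. Indeed, if $\|w_t^{(j)}\|>0.9$, the answer is known. Otherwise (b) shows that, on the probed ball, $q(w)$ is a known affine function of $\phi_j(w^{(j)})$.

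Call phase $j$ *cheap* if $\tau_j$ is finite and the phase costs at most $p^2/2$. By Lemma 4.3, the expected number of cheap phases is at most $K/4$. Success within the budget requires at least $3K/4$ of them. Markov's inequality completes the proof. ∎

## 5 Hiding a function from its rough gradient

We use the coordinates of Lemma 2.4. Fix $1\le m\le n-1$ and write $x=(x_1,\dots,x_m,w)$. Let $q\in\mathcal C$ be a function of $w$. Let $0<\mu\le1/(10n)$ and $0<\zeta_*\le1$. From now on, $\gamma>0$ is sufficiently small in terms of $n$ and $\Gamma$ only.

### 5.1 A chain of kinks

For $0\le i\le m$, put $\sigma_i=\gamma^{2(m+1-i)}$. For $1\le i\le m$, put

$$\delta_i=\gamma^{-(m+1-i)},\qquad W_i=\mu\zeta_*^2\gamma^{5n(m+1-i)},\qquad A_i=W_i/\delta_i,\qquad b_i=1 .$$

For $l>m$, put $W_l=\mu$, $A_l=1$ and $b_l=1/\zeta_*$. Then $\sigma_i\ge\gamma^{2n}$ and

$$W_ib_l^2\le\gamma^{5n}W_l\qquad(1\le i\le m,\ l>i). \tag{7}$$

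Write $u_l=x_l/A_l$ and $t_l=b_l\tanh u_l$. For $1\le i\le m$, let $\eta_i$ be a spline in $n-i$ variables with mesh size $\sigma_i$ and arbitrary coefficients in $[-1,1]$. Define

$$h_i(x)=u_i-\eta_i(t_{i+1},\dots,t_n),$$

$$F(x)=q(w)+\sum_{i=1}^mW_i|h_i(x)|+\frac12\sum_{l=1}^nW_l\log\cosh u_l .$$

The $i$th kink has slope about $\delta_i$, which decreases with $i$, and weight $W_i$, which increases with $i$. The first ordering hides later kinks from the gradient. The second keeps $F$ convex.

**Lemma 5.1** *The function $F$ is convex. The vectors $v_i=W_i\nabla h_i(x)$ satisfy $\|v_i-\delta_ie_i\|\le\gamma$. The subgradients of $F$ at $x$ are exactly the vectors*

$$y=\sum_{i=1}^ms_iv_i+\frac12\sum_{l=1}^n\frac{W_l}{A_l}\tanh(u_l)\,e_l+(0,\xi), \tag{8}$$

*where $\xi\in\partial q(w)$, $s_i\in[-1,1]$, and $s_i=\operatorname{sign}h_i(x)$ if $h_i(x)\ne0$. They satisfy*

$$\Big\|y-\sum_{i=1}^m\delta_i\left(s_i+\tfrac12\tanh u_i\right)e_i\Big\|\le2. \tag{9}$$

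*In particular, $F$ is Lipschitz with constant $G=2\delta_1$.*

**Proof.** Regard $\eta_i$ as a function of $u$. By (4) and the chain rule, its second derivative in a direction $z$ is at most

$$8n\sigma_i^{-2}\sum_{l>i}b_l^2\operatorname{sech}^2(u_l)z_l^2$$

in absolute value. By (7), for every $s\in\{-1,1\}^m$, the second derivative of $\sum s_iW_ih_i$ is at least $-8n^2\gamma^n\sum_lW_l\operatorname{sech}^2(u_l)z_l^2$. The last sum in $F$ contributes $\frac12\sum_lW_l\operatorname{sech}^2(u_l)z_l^2$. Thus $F-q$ is a maximum of $2^m$ smooth convex functions. This gives convexity and (8).

Next, (7) and $W_l/A_l\le\gamma^{-n}$ give

$$\|v_i-\delta_ie_i\|\le\sum_{l>i}\frac{2W_ib_l}{\sigma_iA_l}\le2n\gamma^{2n}\le\gamma .$$

So the left side of (9) is at most $m\gamma+\mu\sqrt n/2+1\le2$. ∎

For $0\le i\le m$, put $\Delta_i(x,x')=\max_{l>i}|t_l(x)-t_l(x')|$. Let $\bar h_l$ be $h_l$ truncated to $[-1,1]$. Truncating $u_l$ to $[-2,2]$ does not change $\bar h_l$, and the truncated $u_l$ is a 15-Lipschitz function of $t_l$. For $i<l\le m$ we therefore have

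$$|\bar h_l(x)-\bar h_l(x')|\le(15+2n/\sigma_l)\Delta_i(x,x')\le3n\gamma^2\Delta_i(x,x')/\sigma_i .$$

Consequently,

$$\Delta_i(x,x')\le\gamma^{-1/2}\sigma_i\quad\Longrightarrow\quad|\bar h_l(x)-\bar h_l(x')|<\gamma\quad\text{for all }i<l\le m. \tag{10}$$

### 5.2 Smoothing along the directions in $D$

Across a smoothed kink, directional derivatives pass through zero. A rough gradient reveals exactly where they do, so these locations must not depend on the hidden data. Smoothing by infimal convolution is familiar in lower bounds [8]. We adapt it to $D$ for this purpose.

Let $\rho=A_1\gamma^{2n+1}$ and $\nu=\rho^2/(5G)$. Define

$$\tilde F(x)=\min_{\|\lambda\|_\infty\le\rho}\left\{F(x-D\lambda)+\tfrac12\|\lambda\|^2\right\}, \tag{11}$$

and let $f(x)$ be the mean of $\tilde F$ over $\mathcal B(x,\nu)$.

Both functions are convex and $G$-Lipschitz, and $|f-F|\le2G\Gamma\rho\le W_1$. The gradient $\nabla f(x)$ is the mean of $\nabla\tilde F$ over the ball. By the divergence theorem, it is also the mean of $(n/\nu)\tilde F(x+\nu\theta)\theta$ over unit vectors $\theta$. Hence $\nabla f$ is Lipschitz with constant $L=nG/\nu$.

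Near $x$, the function $f$ depends only on the restriction of $F$ to $U(x)=\mathcal B(x,2\Gamma\rho)$. Since $b_l/A_l\le1/A_1$ for all $l$,

$$\Delta_0(x,x')\le\sigma_0\quad\text{and}\quad\|w-w'\|\le\zeta_*/2\qquad\text{for }x'\in U(x). \tag{12}$$

Let $\lambda(x)$ be the unique minimizer in (11). A vector $\lambda$ equals $\lambda(x)$ if and only if there is a $y\in\partial F(x-D\lambda)$ such that

$$\lambda_d\text{ is the projection of }d^Ty\text{ onto }[-\rho,\rho]\quad\text{for every }d\in D. \tag{13}$$

Every such $y$ is a subgradient of $\tilde F$ at $x$. Strong convexity in $\lambda$, applied at two points and summed, gives

$$\|\lambda(x')-\lambda(x'')\|^2\le2G\|x'-x''\|<\rho^2\qquad\text{for }x',x''\in\mathcal B(x,\nu). \tag{14}$$

**Lemma 5.2** *Suppose $\min q\le0.8$. If $f(x)\le\min f+\mu/4$, then $q(w)\le\min q+\mu$ and $\|x\|\le1$. In particular, $f/L\in\mathcal F_n$.*

**Proof.** The function $f$ is coercive, so it has a minimizer. If $w^*$ minimizes $q$, then $F(0,w^*)\le\min q+\sum_{i\le m}W_i+\mu/4$. Since $|f-F|\le W_1$, the hypothesis gives $F(x)\le\min q+\mu$. Thus $\|w\|\le q(w)\le\min q+\mu\le0.9$. Also $\frac12W_i(|u_i|-1)\le\mu$, so $|x_i|\le3\mu/\delta_i\le\gamma$ for $i\le m$. ∎

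### 5.3 Decoys

**Definition 5.3** *A point $x$ is* open *if $|h_i(x)|\le\gamma$ for all $i\le m$. Otherwise it is* blocked at level $j$*, where $j$ is the first index with $|h_j(x)|>\gamma$. The* decoy *$f^\circ$ of a blocked point is constructed like $f$, with the same $\eta_1,\dots,\eta_{j-1}$ but with*

$$\eta_j\equiv-\operatorname{sign}h_j(x),\qquad\eta_l\equiv0\ \ (l>j),\qquad q=\|\cdot\| .$$

*Set $g(x)=\nabla f(x)$ at open points and $g(x)=\nabla f^\circ(x)$ at blocked points.*

At a point blocked at level $j$, the vector $g(x)$ depends only on $\eta_1,\dots,\eta_{j-1}$ and one sign. The next result shows that $g$ is nevertheless a rough gradient. Its proof rests on the insensitivity of a vertex solution to small changes of the objective, an idea familiar from linear programming [10]. We mark objects belonging to the decoy by $\circ$.

**Proposition 5.4** *If $x$ is blocked, then $\lambda(x')=\lambda^\circ(x')$ for all $x'\in\mathcal B(x,\nu)$, and*

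$$|d^T\nabla f^\circ(x)-d^T\nabla f(x)|\le\sqrt\gamma\,|d^T\nabla f(x)|\qquad\text{for all }d\in D .$$

**Proof.** Let $x$ be blocked at level $j$. Fix $x'\in\mathcal B(x,\nu)$, and put $\lambda=\lambda(x')$ and $z=x'-D\lambda\in U(x)$. Choose $y\in\partial F(z)$ satisfying (13), with multipliers $s_l$ as in (8). By (10) and (12), $h_j(z)$ has the sign of $h_j(x)$. Since $|\eta_j|\le1$, so does $h_j^\circ(z)$.

Let $i$ be the first index with $|s_i|>3/4$. Then $i\le j$, and $h_l(z)=0$ for $l<i$. By (9),

$$|y_i|\ge\delta_i/5,\qquad\|(y_{i+1},\dots,y_n)\|\le2\gamma\delta_i .$$

Put $\vartheta=\delta_i/(10n\Gamma)$ and $D_0=\{d\in D:|d^Ty|\le\vartheta\}$. If $D_0$ contained $i$ independent vectors, Lemma 2.4 would give

$$\delta_i/5\le\|(y_1,\dots,y_i)\|\le\Gamma\left(n\vartheta+2\Gamma\gamma\delta_i\right)<\delta_i/5 .$$

So $D_0$ has rank $r'<i$.

The multipliers $s_1,\dots,s_i$ are admissible for $F^\circ$ at $z$. Complete them arbitrarily to a subgradient $\hat y\in\partial F^\circ(z)$. By (9), applied to both functions,

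$$\|\hat y-y\|\le2\sum_{i<l\le m}\delta_l+4\le4\gamma\delta_i .$$

We now correct $\hat y$ so that it agrees exactly with $y$ along $D_0$. If $r'=0$, set $y^\circ=\hat y$. Otherwise let $M$ consist of $r'$ independent members of $D_0$, and let $Y$ have the columns $v_l(z)/\delta_l$, $l\le r'$. Then $\|Y\|\le2$ and $\|M^TY-M_{[r']}^T\|\le n\Gamma\gamma$, so $\|(M^TY)^{-1}\|\le2\Gamma$. Set

$$\chi=(M^TY)^{-1}M^T(y-\hat y),\qquad y^\circ=\hat y+Y\chi .$$

We have $\|\chi\|\le8\Gamma^2\gamma\delta_i\le\delta_i/4$. The correction therefore changes each $s_l$ with $l\le r'$ by at most $1/4$. For these indices, $|s_l|\le3/4$, $h_l^\circ=h_l$ and $h_l(z)=0$. Hence $y^\circ\in\partial F^\circ(z)$.

For $d\in D_0$ we have $d^Ty^\circ=d^Ty$. For $d\notin D_0$, the bound $\|y^\circ-y\|\le20\Gamma^2\gamma\delta_i$ gives

$$|d^Ty^\circ-d^Ty|\le200n\Gamma^4\gamma\,|d^Ty|\le\sqrt\gamma\,|d^Ty|. \tag{15}$$

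In the latter case $|d^Ty|>\vartheta\ge2\rho$, so $d^Ty^\circ$ and $d^Ty$ have the same projection onto $[-\rho,\rho]$. Thus $y^\circ$ satisfies (13), and $\lambda^\circ(x')=\lambda$.

For almost every $x'$, both $\tilde F$ and $\tilde F^\circ$ are differentiable, with gradients $y$ and $y^\circ$. Fix $d\in D$. If $|\lambda_d|<\rho$ throughout $\mathcal B(x,\nu)$, then $d^Ty=\lambda_d=d^Ty^\circ$ there, and the two means agree. Otherwise (14) shows that $\lambda_d$, and hence $d^Ty$, has constant sign on the ball. Averaging (15), which holds for every $d$, then gives the result. ∎

## 6 Complexity results

Now let $\eta_1,\dots,\eta_m$ be independent random splines. We first show that few well-separated open points can be found. The recursion in the proof is in the spirit of the nested search lower bound of [6]. Here it must also account for calls that see every level at once. Put $B=\lfloor\frac15\log(1/\gamma)\rfloor$, so that $3^B\le\gamma^{-1/4}$.

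**Proposition 6.1** *Fix $q$ and $1\le k\le m$. Run a deterministic algorithm on $(f,g)$ with at most $P$ rough calls and $Q$ other calls, where $T=P+Q\le\gamma^{-1/4}$. With probability at least $5/6$, every family of $S$ calls at open points with pairwise distances $\Delta_m>\gamma$ satisfies*

$$S\le\frac Q{m-k+1}+\frac Q{B-1}+\frac P{B^k}.$$

**Proof.** *Looks, roots and hits.* We identify a call with its point and classify the calls recursively. Every call is a level-0 look and is its own level-0 root. For $1\le i\le m$:

- The *level-$i$ looks* are all calls that are not rough, together with those rough calls that are level-$(i-1)$ looks and whose level-$(i-1)$ root $y$ has $|h_i(y)|\le2\gamma$. We regard each as a look into $\eta_i$ at $(t_{i+1},\dots,t_n)$.
- A fresh level-$i$ look is its own *level-$i$ root*. Any other level-$i$ look inherits the root of the earliest level-$i$ look within $\Delta_i$ distance $4\sigma_i$.
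- A *level-$i$ hit* is a fresh level-$i$ look with $|h_i|\le3\gamma$. Let $N_i$ be the number of these, and put $N_0=P$.

A level-$i$ look is within $\Delta_i$ distance $4T\sigma_i$ of its root, so (10) applies to the pair. This has two consequences.

(a) For $i\ge1$, a rough call that is a level-$i$ look has $|h_i|\le3\gamma$. Hence there are at most $Q+N_i$ level-$i$ roots. This count is also valid for $i=0$.

(b) By induction on $i$, a call with $|h_l|\le\gamma$ for all $l\le i$ is a level-$i$ look.

*Hits are rare.* Fix $i\ge1$ and condition on all splines except $\eta_i$. To each level-$(i-1)$ root $y$, attach one of three symbols, recording whether $h_i(y)>2\gamma$, $h_i(y)<-2\gamma$, or neither. We claim that the run can be reproduced from this string of symbols and the level-$i$ looks into $\eta_i$.

The looks and roots below level $i$ are computed from the points and from $\eta_1,\dots,\eta_{i-1}$. The symbols then identify the level-$i$ looks. By (12), such a look determines the answer to its call. Every other call is rough, and there are two cases.

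- If it is not a level-$(i-1)$ look, then by (b) it is blocked below level $i$, and its answer does not involve $\eta_i$.
- Otherwise its root has $|h_i|>2\gamma$. By (10), the call has $|h_i|>\gamma$, with the sign recorded at its root. It is blocked at level $i$ or below, and its decoy is known.

This proves the claim.

For any fixed string, the reproduction is a procedure that accesses $\eta_i$ only by looks. We halt it after $T$ calls or when the string runs out. By Lemma 4.1, it makes at least $N$ hits with probability at most $(T3^{n+1}\gamma)^N$.

If $BN_i>Q+N_{i-1}$, then by (a) the true string has length less than $BN_i$. Pad it to that length. A union bound over $N\ge1$ and over the strings of length $BN$ gives

$$\Pr\{BN_i>Q+N_{i-1}\}\le\sum_{N\ge1}\left(3^BT3^{n+1}\gamma\right)^N\le\sum_{N\ge1}\gamma^{N/4}\le\frac1{6n}.$$

Thus, with probability at least $5/6$, we have $N_i\le(Q+N_{i-1})/B$ for all $i$, and so

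$$N_i\le\frac P{B^i}+\frac Q{B-1}\qquad(1\le i\le m). \tag{16}$$

*Each open point needs its own calls.* Consider the $(m-k+1)S$ pairs $(x,i)$ with $x$ in the family and $k\le i\le m$. By (b), $x$ has a level-$i$ root $y$. Since $\Delta_m(x,y)\le4T\sigma_m\le\gamma/2$, the call $y$ determines $x$. Hence at most $\sum_{i=k}^mN_i$ pairs have a root that is a level-$i$ hit.

For every other pair, $|h_i(y)|>3\gamma$, so by (a) the call $y$ is not rough. Since $x$ is open, (10) gives $|h_l(y)|\le2\gamma$ for $i<l\le m$. Thus $y$ also determines $i$, as the last index with $|h_i(y)|>3\gamma$. There are therefore at most $Q$ such pairs, and

$$(m-k+1)S\le Q+\sum_{i=k}^mN_i .$$

The result follows from (16). ∎

We can now combine the three constructions.

**Proof of Theorem 2.3(i).** Let $p=\lceil(n-k)/3\rceil$ and $m=n-2p+1$. Then $w$ has $2p-1$ coordinates, $k\le m\le n-1$, and $m-k+1\ge p$. With $\beta$ and $\zeta$ from Section 4, set

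$$\gamma=\epsilon^{1/(30n^2)},\qquad K=\left\lfloor\frac\Lambda{30\log(1/\beta)}\right\rfloor,\qquad\mu=\frac{\beta^{2K}}n,\qquad\zeta_*=\zeta\beta^K .$$

Take $q$ from Proposition 4.4, independently of $\eta_1,\dots,\eta_m$. Substituting the definitions of Section 5 gives, for small $\epsilon$,

$$\frac{4L}\mu=80n^4\zeta^{-4}\beta^{-10K}\gamma^{-(10nm+4m+4n+2)}\le80n^4\zeta^{-4}\epsilon^{-2/3}\le\frac1\epsilon .$$

By Lemma 5.2, $f/L\in\mathcal F_n$, and every $\epsilon$-minimizer of $f/L$ satisfies $q(w)\le\min q+\beta^{2K}$. By Proposition 5.4, $g/L$ is a rough gradient of $f/L$ once $\sqrt\gamma\le\alpha$.

Suppose an algorithm has a budget with

$$P\le\frac{KpB^k}{16},\qquad V+pE\le\frac{Kp^2}{48}. \tag{17}$$

Fix its random seed. Given $\eta_1,\dots,\eta_m$, we answer its calls by probing $q$ with radius $\zeta_*$. By (12), a call with $\|w\|>2$ needs no probe, since $q=\|\cdot\|$ near $w$. The remaining calls are answered as follows.

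- A rough call at a blocked point needs no probe.
- A function evaluation at a blocked point needs one average probe. Indeed, $f(x)$ is the mean of $F(x'-D\lambda(x'))+\frac12\|\lambda(x')\|^2$ over $x'\in\mathcal B(x,\nu)$. By Proposition 5.4, $\lambda(x')$ does not depend on $q$. So $f(x)$ is a known number plus the integral of $q$ against a known probability measure on $\mathcal B(w,\zeta_*)$.
- An exact call at a blocked point needs one local probe.
- A call at an open point needs one local probe. We omit this probe if an earlier open point was probed within distance $\zeta_*/2$ of $w$, since then the answer is known by (12).

Let $S$ be the number of probes of the last kind. Their centers have norm at most 2 and are more than $\zeta_*/2$ apart. The corresponding calls thus have pairwise distances

$$\Delta_m\ge\frac1{2\sqrt n\cosh^22}>\gamma .$$

The bounds in (17) are polynomial in $\Lambda$. So for small $\epsilon$ we have $P+V+E\le\gamma^{-1/4}$, and also $B-1\ge p$. By Proposition 6.1, with probability at least $5/6$,

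$$S\le\frac{2(V+E)}p+\frac P{B^k}.$$

In that case the total cost of the probes is at most

$$V+pE+pS\le3(V+pE)+\frac{pP}{B^k}\le\frac{Kp^2}8 .$$

Halt the simulation if its cost is about to exceed $Kp^2/8$. By Proposition 4.4, the halted simulation succeeds with probability at most $1/3$. Hence the algorithm succeeds on the random instance with probability at most $1/3+1/6=1/2$. This holds for every seed. There is therefore a fixed instance on which the randomized algorithm succeeds with probability at most $1/2$.

An algorithm that attains accuracy $\epsilon$ must thus violate (17). For small $\epsilon$,

$$B\ge\frac\Lambda{300n^2},\qquad K\ge\frac\Lambda{60(28+20\log p)} .$$

Since $(n-k)/3\le p\le n-k$, there is an absolute constant $c>0$ such that

$$\frac{KpB^k}{16}\ge\left(\frac{c\Lambda}{n^2}\right)^{k+1},\qquad\frac{Kp^2}{48}\ge c\,\frac{(n-k)^2\Lambda}{\log(n-k+1)} .$$

Together with $V+(n-k)E\ge V+pE$, this proves the theorem. ∎

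## 7 Discussion

We have determined, up to a logarithm of the dimension, how rough gradients, exact gradients and function values can be exchanged in high-accuracy smooth convex minimization. An exact gradient is worth about $n$ function values. Rough gradients are worth about as much as the variables they can eliminate by bisection. The factor of order $n$ that pruning saves in one POLL step thus cannot be saved in the worst-case total at high accuracy, whatever SEARCH step or surrogate is used.

The proof gives a little more than we stated. The relative error may decrease with the accuracy, down to $\alpha=\epsilon^{1/(60n^2)}$. An exact call may return any information determined by $f$ in an arbitrarily small neighborhood of the point.

The result has three limitations. First, it is asymptotic. The radius $\zeta$ in Lemma 4.3 comes from repeated squaring, so our proof requires $\Lambda$ to be exponentially large in $(n-k)^2$. It does not exclude large savings at moderate accuracy or on well-conditioned problems. Second, the gradient errors are worst-case. The signs along $D$ are the true ones, so the lower bound applies directly to methods that use only those signs, but errors with a known structure might be more informative. Third, the factor $\log(n-k+1)$ between the two bounds remains. It comes from the shrinking factor $\beta$ in Section 4, and we do not know whether it can be removed.
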